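# Contextual Bandits with Linear Payoffs and Dependent Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the independence assumption behind the $\tilde O(\sqrt{dT})$ regret bound for linear contextual bandits can be weakened. There are $T$ rounds, $K\ge2$ actions, and obliviously chosen features in dimension $d\ge2$. Rewards are bounded and have linear means, but are independent only across gaps of $m$ rounds, where $m$ is known. We prove that the minimax expected regret, measured in collected reward, is

$$\sqrt{dT}\,\min\Big\{\sqrt K,\ \big(1+m\sqrt{d/T}\big)^{\frac{d-1}{d+3}}\Big\}$$

up to factors polylogarithmic in $KT$, whenever this quantity is at most $T/\sqrt d$. Dependence therefore costs only logarithmic factors up to range $\sqrt{T/d}$. Past that range, a polynomial dependence on $K$ becomes unavoidable. We also show that, in general, no algorithm attains the rate for all $m$ without knowing $m$.

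## 1 INTRODUCTION

A learner in a linear contextual bandit repeatedly picks one of $K$ actions. Each action comes with a feature vector in $\mathbb R^d$, and its mean reward is an unknown linear function of that vector. Chu et al. [2011] showed that SupLinUCB has regret $\tilde O(\sqrt{dT})$, and that this is optimal when $d^2\le T$.

Their proof needs independent rewards. They note that one could instead run Exp4 on a net of linear predictors, at the price of a factor $\sqrt K$. They suggest that this price may reflect the fact that Exp4 tolerates adversarial rewards.

Here we keep the linear means and weaken only independence. Rewards less than $m$ rounds apart may be dependent in any way, as when a news event changes the appeal of some advertisements for an afternoon. As in the lower bound of Chu et al., regret compares the best mean reward with the expected reward actually collected. Define

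$$M=m\sqrt{d/T},\qquad \alpha=\frac{d-1}{d+3},\qquad \Phi=\sqrt{dT}\,\min\{\sqrt K,(1+M)^\alpha\}.$$

For $K,d\ge2$, $d^2\le T$ and known $m$, we prove that the minimax regret $\mathcal R$ satisfies

$$c\min\left\{\frac{\Phi}{\min\{d,\ln K\}},\ \frac T{\sqrt d}\right\}\ \le\ \mathcal R\ \le\ C\,\Phi\ln^6(KT)$$

with universal constants $c,C>0$. Three special cases show what this means.

- **Dependence up to range $\sqrt{T/d}$ is nearly free.** A polynomial-time algorithm, LinBet, has regret $\tilde O(\sqrt{dT}+dm)$.
- **Exp4 is optimal under longer dependence.** If $d\ge\ln K$, $Kd^2\le T$ and $m\ge\sqrt{KT/d}$, then $\mathcal R=\tilde\Theta(\sqrt{KdT})$, although the means are exactly linear.
- **The exponent of $T$ can change.** For fixed $d$ and unrestricted dependence, $\mathcal R=\tilde\Theta(\min\{\sqrt{KT},\,T^{(d+1)/(d+3)}\})$.

The first case may be unexpected. Repeating every reward $m$ times leaves only $T/m$ independent samples, so the parameter cannot be estimated at the usual rate. However, correlation that slows estimation also makes rewards predictable. LinBet bets on this predictability, and its winnings pay for the extra exploration.

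Finally, knowledge of $m$ matters. When $K\ge3$ and $d\ge\lceil\ln K\rceil+2$, any algorithm with regret at most $B$ under independence has regret $\Omega(T\min\{1,K/B\})$ under unrestricted dependence.

## 2 PREVIOUS WORK

The rate $\sqrt{dT}$ for independent rewards goes back to Auer [2002] and Chu et al. [2011]. Li et al. [2019] sharpened its logarithmic factors. Abbasi-Yadkori et al. [2011] obtain $\tilde O(d\sqrt T)$ under martingale noise, and Jin [2026] studies adaptively chosen action sets. In these models the past does not predict the mean of the noise.

The closest work is that of Abélès et al. [2025], who study linear bandits with a mixing noise sequence shared by all actions. For geometric mixing time $\tau$, they prove a high-probability pseudo-regret bound of $\tilde O(\tau d\sqrt T)$, using an algorithm that ignores recent rewards. Their assumptions and criterion differ from ours, so neither result contains the other. We allow each action its own noise, obtain an additive cost for dependence, and prove matching lower bounds. Lemma 6 shows that in our model an additive cost is impossible both for pseudo-regret and for algorithms that ignore recent rewards.

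For bandits without features, Zadorozhnyi et al. [2019] bound pseudo-regret under mixing. Grünewälder and Khaleghi [2019] distinguish pseudo-regret from collected reward, and observe that switching between dependent arms can beat the best mean.

Several of our tools are borrowed. The layers are from Auer [2002], and alternating blocks are classical [Yu, 1994]. Randomized comparisons of actions appear in Krishnamurthy et al. [2018], and down-weighting of uncertain features in He et al. [2022]. Our variance estimate is a version of the cluster sandwich estimator [Liang and Zeger, 1986]. The lower bounds use the division into groups of Abe et al. [2003] and Chu et al. [2011]. To our knowledge, the betting argument of Section 5.2 and the construction in Lemma 8 are new.

## 3 PROBLEM SETTING

Throughout, $K,d\ge2$, $d^2\le T$ and $1\le m\le T$. An instance consists of fixed features $x_{t,a}\in\mathbb R^d$, an unknown $\theta^*\in\mathbb R^d$, and a joint law for reward vectors $r_1,\dots,r_T\in[0,1]^K$. We require

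$$\|x_{t,a}\|\le1,\qquad\|\theta^*\|\le1,\qquad \mathbf E[r_{t,a}]=x_{t,a}^\top\theta^*.$$

The instance has *range $m$* if, for every $t$, the families $(r_\tau)_{\tau\le t}$ and $(r_\tau)_{\tau\ge t+m}$ are independent. Range $1$ means independent rounds, and range $T$ is no restriction.

In round $t$ the learner sees the $K$ features, chooses $a_t$, and observes $r_{t,a_t}$. Its internal randomness is independent of the rewards. Let $a_t^*$ maximize $x_{t,a}^\top\theta^*$. The *regret* is

$$\sum_{t=1}^T x_{t,a_t^*}^\top\theta^*-\mathbf E\sum_{t=1}^T r_{t,a_t},$$

which is the expectation of the regret defined by Chu et al. Replacing $r_{t,a_t}$ with $x_{t,a_t}^\top\theta^*$ gives the *pseudo-regret*. The two agree when each $a_t$ is independent of $r_t$.

We write $\mathcal R$ for the minimax regret over instances of range $m$, with $T,K,d,m$ known. The *gap* of action $a$ is $(x_{t,a_t^*}-x_{t,a})^\top\theta^*$. We set $\|z\|_A^2=z^\top Az$ and $L=5\ln(2KT)$. All constants are universal, and $c>0$ may change between occurrences.

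## 4 LINBET

Cut the rounds into consecutive blocks of length $m$, the last possibly shorter. Run one copy of the algorithm on the odd blocks and another on the even blocks. Each copy sees mutually independent blocks, and the regrets add. We describe and analyze one copy, numbering its blocks $1,\dots,N$.

The algorithm has an integer parameter $h$, with $h=1$ or $h\ge4$. One round in $h$ is a *probe*, used for learning. The basic version has $h=1$. Let $\kappa=4$ if $h=1$, and $\kappa=4+32d$ otherwise. Set

$$n=\lceil m/h\rceil,\qquad S=\max\Big\{1,\Big\lceil\tfrac12\log_2\tfrac{T}{dL^3}\Big\rceil\Big\},$$

$$\epsilon_s=2^{-s},\qquad v_s=\frac{\epsilon_s^2}{32L},\qquad \eta_s=\frac{4\kappa\epsilon_s}{v_s},\qquad \rho_s=\frac1{16n\eta_s}.$$

Each level $s\in[S]$ stores a design matrix $A^s$, a response vector $b^s$, and a matrix $Q^s$ that estimates variance. These change only between blocks.

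**Algorithm 1** Screen, at round $t$

1. Set $\hat A\leftarrow[K]$.
2. For $s=1,\dots,S$, writing $A,b,Q$ for $A^s,b^s,Q^s$:
   - For each pair $a,a'\in\hat A$ in a fixed order, test whether $z=x_{t,a}-x_{t,a'}$ satisfies
   $$z^\top A^{-1}z\le\rho_s\quad\text{and}\quad z^\top A^{-1}QA^{-1}z\le v_s.\tag{1}$$
   At the first failure, return $s_t=s$, the set $\hat A$, and the pair.
   - Otherwise keep only those $a\in\hat A$ with $\max_{a'\in\hat A}(x_{t,a'}-x_{t,a})^\top A^{-1}b\le\epsilon_s$.
3. Return $s_t=S+1$ and $\hat A$.

**Algorithm 2** LinBet

Initialize $A^s=\epsilon_sI$, $b^s=0$ and $Q^s=0$. In each block $i$:

1. Draw an offset $o_i$ uniformly from $\{0,\dots,h-1\}$. The probes are the rounds $t\equiv o_i\pmod h$. Set $G^s\leftarrow0$ and $H^s\leftarrow0$ for all $s$.
2. In each round $t$, run Screen.
   - If $t$ is a probe with $s_t=s\le S$ and pair $(a,a')$, let $z=x_{t,a}-x_{t,a'}$ and set
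   $$w_t=\min\Big\{1,\frac{\sqrt{\rho_s}}{\|z\|_{(A^s)^{-1}}}\Big\},\qquad z_t=w_tz,\qquad u_t=\eta_sw_t\,z_t^\top(A^s)^{-1}G^s.$$
   With probability $\frac12+u_t$, play $a$ and set $y_t=w_tr_{t,a}/(\frac12+u_t)$. Otherwise play $a'$ and set $y_t=-w_tr_{t,a'}/(\frac12-u_t)$. Add $y_tz_t$ to $G^s$ and $z_tz_t^\top$ to $H^s$.
   - If $t$ is a probe with $s_t=S+1$, play the first action of $\hat A$.
   - If $t$ is not a probe, play as described in Section 5.3. This changes none of the variables above.
3. Draw a label $\ell_i$ uniformly from $\{0,\dots,S\}$. If $\ell_i=s\ge1$, add $H^s$ to $A^s$ and $G^s$ to $b^s$. If $\ell_i=0$, add $G^s(G^s)^\top$ to $Q^s$ for every $s$.

The quantity $u_t$ is the bet. It favors the action suggested by the rewards seen so far in the current block.

## 5 REGRET ANALYSIS

We first show that Screen is reliable, and then that the bets cover the cost of exploration. When the level $s$ is fixed, we omit it. We write $A_i,b_i,Q_i$ for values at the start of block $i$, and $G_i,H_i$ for values at its end.

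### 5.1 Analysis for Screen

The weights ensure $\|z_t\|_{A_i^{-1}}^2\le\rho$. If the earlier probes of a block have $|y_\tau|\le4$, then $|u_t|\le4\eta n\rho=1/4$, and hence $|y_t|\le4$. By induction the algorithm is well defined, and

$$\|G_i\|_{A_i^{-1}}\le4n\sqrt\rho,\qquad \operatorname{tr}(A_i^{-1}H_i)\le n\rho=\frac{\epsilon}{2048\kappa L}\le1.\tag{2}$$

Since $\|z_t\|\le2$ and $2^S\le4\sqrt T$,

$$\ln\frac{\det A_{N+1}}{\det A_1}\le d\ln\Big(1+\frac{4T2^s}{d}\Big)\le dL.\tag{3}$$

Given all rewards and the algorithm's earlier random choices, the mean of $y_t$ is

$$w_t(r_{t,a}-r_{t,a'}).\tag{4}$$

Let $\omega_i$ consist of all rewards of block $i$, together with one independent uniform variable per round, used to draw the probe actions. The $\omega_i$, labels and offsets are mutually independent. We use two kinds of $\sigma$-field:

- $\mathcal F_i$ is generated by all offsets and by $(\omega_j,\ell_j)_{j\le i}$.
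- $\mathcal G_s$ is generated by all offsets, all labels, and those $\omega_j$ with $\ell_j<s$.

Put $\Sigma_i=\mathbf E[G_iG_i^\top\mid\mathcal F_{i-1}]$.

**Lemma 1.** *At level $s$, all $A_i,Q_i,H_i,\Sigma_i$ are $\mathcal G_s$-measurable. Given $\mathcal G_s$, the vectors $G_i$ with $\ell_i=s$ are independent, with means $H_i\theta^*$ and second moments $\Sigma_i$.*

*Proof.* Call $A_i^s$, together with the list of probes in block $i$ that stop at level $s$ and their pairs, the *plan* of that block and level. The plan is $\mathcal F_{i-1}$-measurable and determines $H_i^s$. The vector $G_i^s$ is a fixed function of the plan and $\omega_i$.

We claim that $(A_i^{s'},Q_i^{s'})_{s'\le s}$ and $(b_i^{s'})_{s'<s}$ are $\mathcal G_s$-measurable. This holds for $i=1$. These quantities determine the plans of block $i$ at levels up to $s$, because Screen decides whether to stop at level $s$ before reading $b^s$. Their updates use the plans and $\ell_i$, and use $\omega_i$ only when $\ell_i<s$. The claim follows by induction.

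Given $\mathcal G_s$, the level-$s$ plans are thus fixed, and the $\omega_i$ with $\ell_i=s$ are independent with their original laws. For such $i$, the law of $G_i$ given $\mathcal G_s$ and its law given $\mathcal F_{i-1}$ are both obtained by fixing the plan and integrating over $\omega_i$. By (4), this law has mean $H_i\theta^*$. □

**Lemma 2.** *For each $i$ and $s$, with probability at least $1-d(1+L)e^{-L}$,*

$$\sum_{j<i:\ \ell_j=s}\Sigma_j\preceq4Q_i+64Ln^2\rho\,A_i.\tag{5}$$

*Proof.* Let

$$Y_j=\frac{\frac14\mathbf 1[\ell_j=s]\,\Sigma_j-\mathbf 1[\ell_j=0]\,G_jG_j^\top}{16n^2\rho},\qquad X=\frac{A_j^{-1/2}G_jG_j^\top A_j^{-1/2}}{16n^2\rho},$$

and let $\bar X=\mathbf E[X\mid\mathcal F_{j-1}]$. By (2), $0\preceq X\preceq I$. Hence $e^{\bar X/4}\preceq I+\bar X/2$ and $e^{-X}\preceq I-X/2$. The labels $0$ and $s$ are equally likely, independently of $G_j$ and $\mathcal F_{j-1}$. Therefore

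$$\mathbf E\big[\exp(A_j^{-1/2}Y_jA_j^{-1/2})\mid\mathcal F_{j-1}\big]\preceq I.$$

By (3) and Lemma 9 in the appendix, $\sum_{j<i}Y_j\preceq LA_i$ with the stated probability. This rearranges to (5). □

**Lemma 3.** *With probability $1-O(1/T)$, in every round the set returned by Screen contains $a_t^*$, and all its actions have gap at most $4\epsilon_{s_t}$.*

*Proof.* Fix a round $t$ in block $i$, a level $s$, and $z=x_{t,a}-x_{t,a'}$. Then

$$z^\top(A_i^{-1}b_i-\theta^*)=\sum_{j<i:\ \ell_j=s}z^\top A_i^{-1}(G_j-H_j\theta^*)-\epsilon\,z^\top A_i^{-1}\theta^*.$$

Condition on $\mathcal G_s$, which determines whether (1) and (5) hold, and suppose both do. By Lemma 1 the summands are independent and centered. By (2) and $A_j\preceq A_i$, each is bounded by $8n\rho$ in absolute value. By (1) and (5), their total variance is at most $V=4v+64Ln^2\rho^2$.

Bernstein's inequality shows that, except with probability $2e^{-L}$, the sum has absolute value at most

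$$\sqrt{2VL}+\tfrac{16}3Ln\rho\le\sqrt{8Lv}+17Ln\rho\le\tfrac34\epsilon.$$

The remaining term is at most $\sqrt{\epsilon\rho}\le\epsilon/4$ in absolute value.

Take a union bound over rounds, levels and pairs, including the events of Lemma 2. Except with probability $ST(d(1+L)+2K^2)e^{-L}=O(1/T)$, every difference that passes (1) is estimated to within $\epsilon_s$. On this event, elimination at level $s$ keeps $a_t^*$ and leaves only actions with gap at most $2\epsilon_s=4\epsilon_{s+1}$. At level $1$, all gaps are at most $1\le4\epsilon_1$. □

### 5.2 Analysis for LinBet

Fix a level $s\le S$, and let $\Psi_s$ be the set of probes with $s_t=s$. Define

$$D=\mathbf E\sum_i\operatorname{tr}(A_i^{-1}H_i),\qquad W=\mathbf E\sum_i\|G_i\|_{A_i^{-1}}^2,\qquad \Gamma_s=\mathbf E\sum_{t\in\Psi_s}u_t(r_{t,a}-r_{t,a'}),$$

where $(a,a')$ is the pair of round $t$. Thus $\Gamma_s$ is the expected profit from the bets. Dependence can make $W$ much larger than $D$. We never bound $W$: it appears in both the exploration cost and the profit, and it cancels.

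**Lemma 4.** *We have $D\le2(S+1)dL$ and*

$$\mathbf E|\Psi_s|\le\frac D\rho+\frac{2W}v,\qquad \Gamma_s\ge\frac\eta2(W-16D).$$

*Proof.* Suppose $\ell_i=s$, and let $X=A_i^{-1/2}H_iA_i^{-1/2}$. By (2), $0\preceq X\preceq I$, so $\operatorname{tr}X\le2\ln\det(I+X)$. Sum over these blocks and apply (3). Each block receives label $s$ with probability $1/(S+1)$, independently of its plan. This gives the bound on $D$.

Also $X\preceq2(I-(I+X)^{-1})$, that is, $A_i^{-1}H_iA_i^{-1}\preceq2(A_i^{-1}-A_{i+1}^{-1})$. Put $U_i=\operatorname{tr}(Q_iA_i^{-1}H_iA_i^{-1})$. Expanding $Q_i=\sum_{j<i:\ell_j=0}G_jG_j^\top$ and telescoping,

$$\sum_{i:\ \ell_i=s}U_i\le2\sum_i\operatorname{tr}\big(Q_i(A_i^{-1}-A_{i+1}^{-1})\big)\le2\sum_{j:\ \ell_j=0}\|G_j\|_{A_j^{-1}}^2.$$

The label $\ell_i$ is independent of $(U_i,G_i,A_i)$. Taking expectations and canceling the factor $1/(S+1)$ gives $\mathbf E\sum_iU_i\le2W$.

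A probe that fails the first test in (1) has $\|z_t\|_{A_i^{-1}}^2=\rho$. Any other probe in $\Psi_s$ has $w_t=1$ and contributes more than $v$ to $U_i$. This proves the bound on $\mathbf E|\Psi_s|$.

Finally, by (4) and the definition of $u_t$,

$$\Gamma_s=\eta\,\mathbf E\sum_i\sum_{\tau<t}y_ty_\tau\,z_t^\top A_i^{-1}z_\tau=\frac\eta2\,\mathbf E\sum_i\Big(\|G_i\|_{A_i^{-1}}^2-\sum_ty_t^2\|z_t\|_{A_i^{-1}}^2\Big).$$

The inner sums run over the probes of $\Psi_s$ in block $i$. Now use $y_t^2\le16$. □

**Lemma 5.**

$$\kappa\,\mathbf E\sum_{t\text{ probe}}\epsilon_{s_t}-\sum_{s=1}^S\Gamma_s=O\big(\kappa\sqrt{dTL^3}+\kappa^2dnL^4\big).$$

*Proof.* Since $\eta/2=2\kappa\epsilon/v$, the terms in $W$ cancel, and Lemma 4 gives

$$\kappa\epsilon\,\mathbf E|\Psi_s|-\Gamma_s\le\Big(\frac{\kappa\epsilon}\rho+8\eta\Big)D=(2048\kappa^2nL+1024\kappa L2^s)\,D.$$

Sum over $s$, using $S\le L$, $D\le4dL^2$ and $2^S\le2+2\sqrt{T/(dL^3)}$. Probes with $s_t=S+1$ add at most $\kappa T2^{-S}\le\kappa\sqrt{dTL^3}$. □

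**Theorem 1.** *With $h=1$, LinBet runs in polynomial time, and on every instance of range $m$ its regret is*

$$O\Big(\sqrt{dT\ln^3(KT)}+dm\ln^4(KT)\Big).$$

*Proof.* Given the rewards and the past, a probe with pair $(a,a')$ earns on average

$$\tfrac12(r_{t,a}+r_{t,a'})+u_t(r_{t,a}-r_{t,a'}).$$

The output of Screen is independent of the current block. So in the first term, each reward may be replaced by its mean without changing the expectation. The same holds for the action played when $s_t=S+1$. By Lemma 3, for any $h$ the regret on probes is at most

$$4\,\mathbf E\sum_{t\text{ probe}}\epsilon_{s_t}-\sum_s\Gamma_s+O(1).\tag{6}$$

For $h=1$ every round is a probe, and Lemma 5 applies with $\kappa=4$ and $n=m$. Each round takes $O(S(K^2d^2+d^3))$ arithmetic operations. □

The theorem extends to mixing rewards. Let $\beta(m)$ be the largest total variation distance, over $t$, between the law of $((r_\tau)_{\tau\le t},(r_\tau)_{\tau\ge t+m})$ and the product of its two marginals. By induction, the joint law of one copy's blocks is within $(T/m)\beta(m)$ of the product of their laws. The regret bound therefore grows by at most $T^2\beta(m)/m$. In particular, it remains $\tilde O(\sqrt{dT})$ whenever $\beta(\lceil\sqrt{T/d}\,\rceil)\le1/T$.

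### 5.3 Analysis for Long Ranges

We use the following guarantee for Exp4 [Auer et al., 2002, Section 7]. For any fixed sequence of at most $T$ rounds with $k$ actions, rewards in $[0,1]$ and $N'$ experts, its expected regret to each expert is $O(\sqrt{kT\ln(N'+1)})$.

Take a $1/T$-net of the unit ball with at most $(3T)^d$ points. Each point $\theta$ defines an expert that recommends an available action maximizing $x_{t,a}^\top\theta$. The expert nearest to $\theta^*$ loses at most $2/T$ in mean reward per round. Running Exp4 on all actions thus gives, for every $m$,

$$\mathcal R=O(\sqrt{KdT\ln T}).\tag{7}$$

For $h\ge4$, LinBet runs the same procedure on its non-probe rounds, with a smaller action set. It applies Lemma 10 to the features of the set returned by Screen, and offers Exp4 only the resulting $O(d^2h^{(d-1)/2})$ actions. Smaller sets are padded by repetition.

**Theorem 2.** *$\mathcal R=O(\Phi\ln^6(KT))$. Inside the logarithm, $K$ may be replaced by $\min\{K,(3T)^d\}$.*

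*Proof.* By (7), it suffices to prove the bound $O(L^6\sqrt{dT}(1+M)^\alpha)$. Note that $dm=M\sqrt{dT}$. If $M^{1-\alpha}<4$, Theorem 1 is enough. Otherwise take $h=\lfloor M^{1-\alpha}\rfloor\ge4$. Since $M\le T$ and $1-\alpha=4/(d+3)$, this case forces $d\le L$.

The sets offered to Exp4 do not depend on its own actions, so its guarantee applies conditionally on the rewards and all other randomness. Each set is also independent of the current block. The rewards of the expert nearest to $\theta^*$ may therefore be replaced by their means.

On the event of Lemma 3, Lemma 10 bounds that expert's gap by $32d\,\epsilon_{s_t}/h+2/T$. Because $s_t$ is independent of the current offset,

$$\mathbf E\sum_t\epsilon_{s_t}=h\,\mathbf E\sum_{t\text{ probe}}\epsilon_{s_t}.$$

The regret on non-probe rounds is thus at most

$$32d\,\mathbf E\sum_{t\text{ probe}}\epsilon_{s_t}+O\big(dh^{(d-1)/4}\sqrt{dTL}\big).$$

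Add (6) and apply Lemma 5 with $\kappa=4+32d$. The total is

$$O\Big(d\sqrt{dTL^3}+d^3L^4(1+m/h)+dh^{(d-1)/4}\sqrt{dTL}\Big).$$

We have $h^{(d-1)/4}\le M^\alpha$, $dm/h\le2M^\alpha\sqrt{dT}$ and $d\le L$, which gives the bound.

For the last assertion, first restrict each round to a maximal $1/T$-separated set of features. It has at most $(3T)^d$ elements, and the restriction adds at most $1$ to the regret. □

## 6 A MATCHING LOWER BOUND

We now show that Theorem 2 is tight up to logarithmic factors whenever $\Phi\le T/\sqrt d$. For $m=1$ this is, up to a constant, the condition $d^2\le T$ of Chu et al.

**Theorem 3.** *For all $K,d\ge2$, $T\ge d^2$ and $1\le m\le T$,*

$$\mathcal R\ge c\min\left\{\frac\Phi{\min\{d,\ln K\}},\ \frac T{\sqrt d}\right\}.$$

We need three lemmas. In the constructions, unused rounds have zero features and rewards. Unused actions duplicate the feature and reward of action 1. The vectors $e_0,\dots,e_{d-1}$ form the standard basis.

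**Lemma 6.** *If $dm\le T$, every algorithm has pseudo-regret at least $c\min\{\sqrt{dmT},T/\sqrt d\}$ on some instance of range $m$.*

*Proof.* Form $g=d-1$ groups, each with $q=\lfloor T/(gm)\rfloor$ blocks of $m$ rounds. Group $l$ has the two features $(e_0\pm e_l)/2$. Let

$$\gamma=\tfrac17\min\{q^{-1/2},g^{-1/2}\},\qquad\theta^*=\tfrac12e_0+\gamma\sum_l\sigma_le_l,$$

with independent uniform signs $\sigma_l$. Draw one independent Bernoulli reward per action and block, and repeat it throughout the block.

The means are $1/4\pm\gamma/2$. Flipping $\sigma_l$ changes the laws of $2q$ Bernoulli variables, each by KL divergence at most $10\gamma^2$. By Pinsker's inequality, the law of the whole reward table moves by at most $1/2$ in total variation. In every round of the group, the learner therefore errs with probability at least $1/4$. The average pseudo-regret is at least $\gamma gqm/4\ge\gamma T/8$. □

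Taking $m=1$ gives $\mathcal R\ge c\sqrt{dT}$ for every range. For general $m$, the lemma also bounds the regret of any algorithm whose action $a_t$ depends only on rewards up to round $t-m$. So Theorem 1 cannot be obtained without using recent rewards.

**Lemma 7** (after Auer et al. [2002]). *Consider two bandits with independent Bernoulli rewards and $n$ rounds. They agree except that arm $j$ has mean $1/4$ under $\mathbf P_0$ and $1/4+\epsilon$ under $\mathbf P_j$, where $0<\epsilon\le1/2$. For any algorithm, the number $N_j$ of plays of $j$ satisfies*

$$\mathbf E_jN_j\le\mathbf E_0N_j+n\sqrt{3\epsilon^2\,\mathbf E_0N_j}.$$

*Proof.* The KL divergence from $\mathbf P_0$ to $\mathbf P_j$ on histories is at most $6\epsilon^2\mathbf E_0N_j$ by the chain rule. Apply Pinsker's inequality. □

The instance of Lemma 6 rewards betting, so a lower bound on regret needs a different idea. We use dependence that hides the linear structure but never changes the best action. Most blocks look like an unstructured bandit, and rare blocks restore the linear means.

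**Lemma 8.** *For integers $2\le k\le K$ and $p,g\ge1$ with $gp\le d-1$,*

$$\mathcal R\ge c\min\Big\{\sqrt{kgT},\ \ k^{-2/p}gm,\ \ k^{-2/p}T/\sqrt g\Big\}.$$

*Proof.* Form $g$ groups of $n=\lfloor T/g\rfloor$ consecutive rounds. Cut each into $\lceil n/m\rceil$ blocks of length at most $m$. Set

$$\gamma=\tfrac1{12}\min\{gm/T,\ g^{-1/2}\},\qquad\epsilon=\min\Big\{\tfrac\gamma4k^{-2/p},\ \tfrac17\sqrt{k/n}\Big\}.$$

*Means.* A maximal $\delta$-separated subset of the unit ball of $\mathbb R^p$ has at least $\delta^{-p}$ points, by volume. So this ball contains points $\xi_1,\dots,\xi_k$ at pairwise distance at least $k^{-1/p}$.

Give each group $l$ its own $p$ coordinates, distinct from $e_0$, and let $\xi_a^l$ be $\xi_a$ placed in them. Draw $J_1,\dots,J_g$ independently and uniformly from $[k]$. For rounds $t$ in group $l$, define

$$x_{t,a}=\tfrac12(1-\gamma\|\xi_a\|^2)e_0+\tfrac12\xi_a^l,\qquad\theta^*=\tfrac12e_0+\gamma\sum_{l'}\xi_{J_{l'}}^{l'}.$$

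Both have norm at most $1$. Writing $J=J_l$, the means in group $l$ are

$$\mu_a=\tfrac14+\tfrac\gamma4\big(\|\xi_J\|^2-\|\xi_a-\xi_J\|^2\big).$$

In particular, $\mu_J-\mu_a\ge\epsilon$ for $a\ne J$.

*Rewards.* Independently declare each block *loud* with probability $3\gamma$, and *quiet* otherwise. Given these types, the rewards are independent Bernoulli variables. Their means in quiet and loud blocks are, respectively,

$$\nu_a=\tfrac14+\epsilon\mathbf 1[a=J],\qquad\bar\nu_a=\nu_a+\frac{\mu_a-\nu_a}{3\gamma}.\tag{8}$$

Since $\mu_a-\nu_a\in[-3\gamma/4,\gamma/4]$, we have $\bar\nu_a\in[0,1]$. Averaging over the type gives mean $\mu_a$. For fixed $J_1,\dots,J_g$ the blocks are independent, so this is an instance of range $m$.

*Regret.* For $a\neq J$, we have $\nu_J-\nu_a=\epsilon$ and

$$\bar\nu_J-\bar\nu_a=\epsilon+\frac{\mu_J-\mu_a-\epsilon}{3\gamma}\ge\epsilon.$$

Given all types and all $J_l$, the action $a_t$ is independent of $r_t$. Hence $\mathbf E[r_{t,J}-r_{t,a_t}]\ge\epsilon\Pr(a_t\ne J)$ in every round of the group.

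The group contains a loud block with probability at most $3\gamma(n/m+1)\le1/2$. Condition on its containing none. The index $J$ is still uniform, and neither the features nor the other groups carry information about it. We may thus average Lemma 7 over $j$, with $\mathbf P_0$ giving every action mean $1/4$. By Jensen's inequality, the expected number of plays of $J$ is at most

$$\frac nk+n\sqrt{3\epsilon^2n/k}\le\frac{3n}4.$$

The average regret is therefore at least $\epsilon gn/8\ge\epsilon T/16$, and some choice of $J_1,\dots,J_g$ attains this. □

*Proof of Theorem 3.* Let $\phi=\Phi/\sqrt{dT}$. If $\phi\le2$, use $\mathcal R\ge c\sqrt{dT}$. Otherwise $M\ge1$, and so $M\ge\frac12\phi^{1+4/(d-1)}$. Apply Lemma 8 with

$$k=\lfloor\phi^2\rfloor,\qquad p=\min\{d-1,\lceil\ln k\rceil\},\qquad g=\lfloor(d-1)/p\rfloor\ge d/(4p).$$

The first term in the lemma is at least $c\Phi/\sqrt p$.

If $p=\lceil\ln k\rceil$, then $k^{-2/p}\ge e^{-2}$. If $p=d-1$, then $k^{-2/p}\ge\phi^{-4/(d-1)}$. In either case $k^{-2/p}M\ge c\phi$, so the second term is at least $c\Phi/p$.

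In the first case, the third term is at least $e^{-2}T/\sqrt d$. In the second case $g=1$, and the third term is at least the second. Since $p=O(\min\{d,\ln K\})$, the theorem follows. □

To obtain the special cases in the introduction, note that $d\ge\ln K$ and $m\ge\sqrt{KT/d}$ give $M^\alpha\ge e^{-2}\sqrt K$. Then $\Phi=\Theta(\sqrt{KdT})$, and $\Phi\le T/\sqrt d$ if $Kd^2\le T$. For fixed $d$ and $m=T$, we have $M=\Theta(\sqrt T)$ and $(1+\alpha)/2=(d+1)/(d+3)$.

Running LinBet with $m=\lceil\sqrt{T/d}\,\rceil$ handles all shorter ranges at once. Adapting to all longer ranges is impossible in general. The proof adds a safe action to our construction, as in Lattimore [2015].

**Theorem 4.** *Let $K\ge3$ and $d\ge\lceil\ln K\rceil+2$. If an algorithm has regret at most $B$ on every instance of range $1$, then it has regret at least $cT\min\{1,K/B\}$ on some instance of range $T$.*

*Proof.* Use the construction of Lemma 8 with $g=1$, $m=T$, $k=K-1$ and $p=\lceil\ln K\rceil$, so that $\gamma=1/12$. This time take $\epsilon=\min\{1/400,\,k/(96B)\}$, which is at most $\gamma k^{-2/p}/4$.

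Let $e'$ be an unused basis vector. Add $e'/2$ to the features of actions $1,\dots,k$, and give action $K$ the feature $\frac12(1-\gamma)e_0+(\frac12+\epsilon)e'$. All norms remain at most $1$.

Under $\theta^*$, the old means are unchanged and $\mu_K=(1-\gamma)/4$. Set $\nu_K=1/4+\epsilon/2$ and define $\bar\nu_K$ by (8). Again $\mu_K-\nu_K\in[-3\gamma/4,\gamma/4]$, so the instance is valid. Since $\mu_J-\mu_K\ge\epsilon$, action $J$ leads every other action by at least $\epsilon/2$ under both block types.

Now let $\mathbf P_0$ have the same features, parameter $e'/2$, and independent Bernoulli rewards. Actions $1,\dots,k$ have mean $1/4$, and action $K$ has mean $1/4+\epsilon/2$. By hypothesis, the least played $j\in[k]$ satisfies

$$\mathbf E_0N_j\le\min\{T/2,\ 2B/(k\epsilon)\}.$$

Take $J=j$. The single block is quiet with probability $3/4$, and its law then differs from $\mathbf P_0$ only at $j$. Lemma 7 bounds the conditional expected number of plays of $j$ by $3T/4$. The regret is at least $\frac34\cdot\frac T4\cdot\frac\epsilon2$. □

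For example, take $K\approx T^{2/3}$ and $d=\lceil\ln K\rceil+2$. Every algorithm with regret $\tilde O(\sqrt{dT})$ under independence then has linear regret on some dependent instance, while Exp4 always has regret $\tilde O(T^{5/6})$.

## 7 CONCLUSIONS

For $\Phi\le T/\sqrt d$, we have found the minimax regret of linear contextual bandits at every known range of dependence, up to logarithmic factors. The rate of Chu et al. survives up to range $\sqrt{T/d}$. Beyond that range it deteriorates at a speed set by the dimension, and it can reach the rate of Exp4.

Our bounds hold in expectation, and the algorithms of Section 5.3 take time exponential in $d$. We have not determined the exact logarithmic factors, or the rate when $\Phi>T/\sqrt d$. It would also be interesting to know whether betting still works when dependent rounds are scattered in time, as happens with returning users.

## A TECHNICAL LEMMAS

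Both lemmas below are variants of known results, proved here in the form we use. The first is a relative of the contractive Freedman inequality of Goranci et al. [2026].

**Lemma 9.** *Let $0\prec A_1\preceq A_2\preceq\cdots$ be $d\times d$ matrices, with $A_i$ being $\mathcal F_{i-1}$-measurable and $\ln(\det A_i/\det A_1)\le\Lambda$. Let $Y_i$ be symmetric and $\mathcal F_i$-measurable, with*

$$\mathbf E\big[\exp(A_i^{-1/2}Y_iA_i^{-1/2})\mid\mathcal F_{i-1}\big]\preceq I.$$

*Then for each $i$ and $\lambda>0$, we have $\sum_{j<i}Y_j\preceq\lambda A_i$ with probability at least $1-(d+\Lambda)e^{-\lambda}$.*

*Proof.* Put $Z_i=A_i^{-1/2}(\sum_{j<i}Y_j)A_i^{-1/2}$ and $X=Z_i+A_i^{-1/2}Y_iA_i^{-1/2}$. The Golden–Thompson inequality, $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$, gives $\mathbf E\operatorname{tr}e^X\le\mathbf E\operatorname{tr}e^{Z_i}$.

We have $Z_{i+1}=C^\top XC$, where $C=A_i^{1/2}A_{i+1}^{-1/2}$ has operator norm at most $1$. For a unit vector $v$, take the spectral measure of $X$ at $Cv$ and add mass $1-\|Cv\|^2$ at zero. Jensen's inequality yields

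$$\exp(v^\top C^\top XCv)\le v^\top C^\top e^XCv+1-\|Cv\|^2.$$

Summing over an orthonormal eigenbasis of $Z_{i+1}$,

$$\operatorname{tr}e^{Z_{i+1}}\le\operatorname{tr}e^X+\operatorname{tr}(I-C^\top C)\le\operatorname{tr}e^X+\ln\frac{\det A_{i+1}}{\det A_i}.$$

Thus $\mathbf E\operatorname{tr}e^{Z_i}\le d+\Lambda$, and Markov's inequality completes the proof. □

The second is a directional-width coreset [Agarwal et al., 2004], built by the method of Dudley [1974].

**Lemma 10.** *For every finite nonempty $P\subset\mathbb R^d$ and $h\ge4$, there is $P'\subseteq P$ with $|P'|\le2d(d+1)h^{(d-1)/2}$ such that, for all $\theta$,*

$$\max_{x\in P}x^\top\theta-\max_{x\in P'}x^\top\theta\le\frac{8d}h\Big(\max_{x\in P}x^\top\theta-\min_{x\in P}x^\top\theta\Big).$$

*Proof.* The statement is affine invariant. Work in the affine hull of $P$, whose dimension $j\le d$ we may assume is positive. By John's theorem, we may assume that $\operatorname{conv}P$ lies between the centered balls of radii $1/j$ and $1$. Its width in every unit direction is then at least $2/d$.

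Let $\delta=8/\sqrt h$, and take a maximal $\delta$-separated subset of the sphere of radius $2$. Comparing volumes in a shell bounds its size by

$$(4/\delta+1)^j-(4/\delta-1)^j\le2j(1+4/\delta)^{j-1}\le2dh^{(d-1)/2}.$$

Project each net point onto $\operatorname{conv}P$. By Carathéodory's theorem, each projection is a convex combination of at most $d+1$ points of $P$. Let $P'$ collect these points.

Let $\theta$ be a unit vector, and let $x\in P$ maximize $x^\top\theta$. Choose $\lambda\ge1$ so that $y=x+\lambda\theta$ lies on the sphere. Let $y'$ be a net point within $\delta$ of $y$, and let $x'$ be its projection. Since $(y'-x')^\top(x-x')\le0$,

$$\lambda\,\theta^\top(x-x')\le\delta\|x-x'\|-\|x-x'\|^2\le\frac{\delta^2}4=\frac{8d}h\cdot\frac2d.$$

As $x'\in\operatorname{conv}P'$, some point of $P'$ does at least as well as $x'$. □
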